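\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}

\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\qq}{\boldsymbol{q}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\nn}{\boldsymbol{n}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\AT}{\boldsymbol{A}^{\intercal}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bth}{\boldsymbol{\vartheta}}
\newcommand{\lstar}{\boldsymbol{\ell}^*}
\newcommand{\xopt}{\boldsymbol{x}_{opt}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
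\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Nopt}{\mathcal{N}_{opt}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Learning to Optimize Unknown Strongly Monotone Games\\ by Probing Out of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a manager who posts $K$ prices to players that run projected stochastic gradient play in a strongly monotone game. The manager wants the Nash equilibrium (NE) to minimize a convex cost of the $K$ priced loads. It does not know the rewards, the action sets or the cost function, and it observes one noisy value of the cost per turn. We show that a manager who reads the cost only while its prices move slowly relative to the players, as in two time-scale control, can need order $2^K$ turns. We then propose an algorithm that probes the players with short price pulses. For every convex Lipschitz cost and all compact convex action sets with interior, it finds a price with a globally near-optimal NE in polynomially many turns. Suppose in addition that the cost is smooth and strongly convex, Slater's condition holds, and the action sets are polyhedral near the optimum. Then, with bounded prices, the actions converge to the optimal NE with probability 1 and with mean square error $O(t^{-1/2})$. The resulting $O(\sqrt T)$ regret is optimal even for a manager who can dictate the actions.
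\end{abstract}

\section{Introduction}
The users of a power grid, a wireless network or a data center pursue their own rewards, while the operator bears the cost of the load that they create together. The operator, whom we call the manager, can influence the users through prices. It rarely knows their preferences or their limitations. Often it does not know its own cost function either, and can only measure the current value of that cost.

Chandak, Bistritz and Bambos \cite{CBB} showed that an unknown strongly monotone game can nevertheless be controlled. Their manager is given a target vector of loads, observes the exact deviation from it, and adjusts the prices on a slower time-scale than the players. The Nash equilibrium (NE) then approaches the target. They treat linear targets because optimizing a global objective at the NE is intractable in general. They close by proposing two further steps: to go beyond linear constraints, and to view game control as a bandit problem.

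This paper takes both steps. The objective is an unknown convex function of the loads, and the feedback is one noisy value of it per turn. The main obstacle comes from the action sets. A player whose preferred action lies far outside its action set stays on the boundary under all nearby prices. The equilibrium cost is therefore a nonconvex function of the prices, and it can be constant outside a set of exponentially small relative volume.

Our approach is to use the transient response of the players, which the two time-scale analysis treats as an error. A gradient player integrates the prices that it faces. A short, strong price pulse therefore shifts the loads by a nearly known amount, whatever the rewards are, and the opposite pulse shifts them back. In this way the manager can differentiate the cost with respect to loads that it never sees. The projections onto the unknown action sets spoil some of these measurements. However, each projection also pushes the players inward, and we bound the total effect independently of the number of pulses.

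We prove three main results.
\begin{itemize}
\item For every convex Lipschitz cost, the manager finds a price whose NE is $\epsilon$-optimal in a number of turns that is polynomial in $1/\epsilon$ and in the parameters of the problem (Theorem \ref{thm:general}). The benchmark is the best action profile that a central planner could impose.
\item Under a regularity assumption, the actions converge to the optimal NE with mean square error $O(t^{-1/2})$, and the regret is $O(\sqrt T)$ (Theorem \ref{thm:rate}). The constants are again polynomial, and the dependence on $T$ is optimal.
\item A manager who lets the players settle before it reads the cost can need order $2^K$ turns, even in a noiseless quadratic game (Theorem \ref{thm:lower}). Probing out of equilibrium therefore gives an exponential advantage.
\end{itemize}

\subsection{Related Work}
The model is that of \cite{CBB}, where the mean square constraint violation decays at a rate close to $t^{-1/4}$. The underlying non-expansive two time-scale iteration is studied further in \cite{Chandak,Sarkar}. Payoff-based learning under coupled linear constraints is studied in \cite{Tatarenko}. In these works the slow variable receives a vector signal, such as the constraint violation. For polyhedral action sets and bounded gradient noise, our Theorem \ref{thm:rate} gives the rate $t^{-1/2}$ when the manager sees only a noisy value of the squared norm of the violation.

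Adaptive incentive design treats general objectives with richer information. It uses the sensitivity of the equilibrium \cite{Liu}, the players' marginal costs \cite{Maheshwari}, or observed actions together with a parametric model \cite{RAID}. Closest to our integral update is the social-gradient method of Vasileiou, Zhang and Zhang \cite{Social}, who observed that moving the prices along the gradient of the social cost decreases the equilibrium cost. Their manager is given this gradient. Their convergence result is asymptotic, and it requires a known set of prices whose equilibria are interior. They ask whether that knowledge can be relaxed. Lemma \ref{lem:lyap} adds to their descent property a second Lyapunov term, which gives a linear rate without such a set.

With function values alone, \cite{Agnostic} finds stationary points of the equilibrium cost, and \cite{EqBandits} finds the best of finitely many controls. Both wait for the players to approach equilibrium, which is the behavior that Theorem \ref{thm:lower} addresses. Roth, Ullman and Wu \cite{Roth} exploit convexity in the follower's action when the objective is nonconvex in the prices, and they observe that action. Brown, Papadimitriou and Roughgarden \cite{Brown} treat adaptive agents as a locally controllable system. They obtain $O(T^{3/4})$ regret with bandit losses, for known dynamics and an observed state. In our problem the state is hidden, and both its drift and its domain are unknown.

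Measuring a gradient by perturbing an input is the principle of extremum seeking \cite{Krstic}, and perturbing faster than the plant settles appears in \cite{Durr,Guay}. Our estimate uses the spherical smoothing of \cite{FKM}, and the $\sqrt T$ lower bound is a special case of a known phenomenon \cite{Shamir}. We control the projections with two ideas from the theory of reflected processes \cite{Tanaka,Dupuis}. To our knowledge, neither a global polynomial-time guarantee nor an exponential separation was known for controlling an unknown constrained game from scalar feedback.

\subsection{Outline and Notation}
Section \ref{sec:problem} gives the model and two applications. Section \ref{sec:alg} presents the algorithm and states the results. Section \ref{sec:analysis} proves the lemmas behind the upper bounds, and the Appendix assembles them. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes.

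Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean norm and $\BB(\xx,R)$ for a closed ball. For a closed convex set $\XX$, $\Pi_\XX$ is the projection onto $\XX$ and $N_\XX(\xx)$ is the outward normal cone at $\xx$.

\section{Problem Formulation}\label{sec:problem}
There are $N$ players. Player $n$ chooses $\xx_n$ from a compact convex set $\XX_n\subset\RR^d$, and $\XX=\XX_1\times\dots\times\XX_N$. A matrix $\bA=[\bA_1\cdots\bA_N]\in\RR^{K\times Nd}$ maps the action profile to the loads $\bA\xx$. Under a price $\balpha\in\RR^K$, the utility of player $n$ is
\[
u_n(\xx;\balpha)=r_n(\xx)-\langle\balpha,\bA_n\xx_n\rangle .
\]
The manager knows $\bA$. After dropping redundant rows and changing the coordinates of the loads and prices, we may assume that $\bA\AT=\boldsymbol I$. Let $F(\xx)=(\nabla_{\xx_n}r_n(\xx))_{n=1}^N$.

\begin{assumption}\label{as:game}
There are $\mu,L>0$ such that for all $\xx,\xx'\in\XX$,
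\[
\langle F(\xx')-F(\xx),\xx'-\xx\rangle\le-\mu\|\xx'-\xx\|^2,\qquad \|F(\xx')-F(\xx)\|\le L\|\xx'-\xx\|.
\]
\end{assumption}
Each price $\balpha$ then has a unique NE $\xx^*(\balpha)$, characterized by \cite{FP}
\begin{equation}\label{eq:vi}
\langle F(\xx^*(\balpha))-\AT\balpha,\ \xx-\xx^*(\balpha)\rangle\le0\qquad\text{for all }\xx\in\XX .
\end{equation}

\begin{assumption}\label{as:sets}
The set $\XX$ has diameter at most $D$ and contains a ball $\BB(\xx^\circ,R)$ with $R>0$.
\end{assumption}

At turn $t\ge1$ the players play $\xx_t$, and the manager broadcasts a price $\pp_t$. The players obtain gradient estimates $\bg_t$ and update
\begin{equation}\label{eq:play}
\xx_{t+1}=\Pi_\XX\big(\xx_t+\eta_t(\bg_t-\AT\pp_t)\big),\qquad \eta_t=t^{-a},\quad \tfrac12<a<1,
\end{equation}
from an arbitrary $\xx_1\in\XX$. This update decouples across the players. The manager knows $a$, and observes only the number
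\[
\phi_t=\Phi(\bA\xx_t)+\xi_t .
\]
It chooses $\pp_t$ from $\phi_1,\dots,\phi_{t-1}$ and its own random draws. Let $\FF_t$ be the history up to and including this choice.

\begin{assumption}\label{as:noise}
We have $\EE[\bg_t\mid\FF_t]=F(\xx_t)$ and $\EE[\xi_t\mid\FF_t]=0$. Moreover, $\|\bg_t\|\le G$, $|\xi_t|\le\sigma$, and $\|F\|\le G$ on $\XX$.
\end{assumption}
We write $\MM_t=\bg_t-F(\xx_t)$. Bounded noise is a stronger requirement than the bounded variance in \cite{CBB}.

\begin{assumption}\label{as:cost}
The cost $\Phi:\RR^K\to\RR$ is convex, and it is $\Lambda$-Lipschitz on $\YY=\{\yy:\dist(\yy,\bA\XX)\le D\}$.
\end{assumption}

The manager does not know $\{r_n\}$, $\{\XX_n\}$, $\xx^\circ$ or $\Phi$. Its benchmark is $\Phi^*=\min_{\xx\in\XX}\Phi(\bA\xx)$. It has two goals. The first is to find a fixed price $\balpha$ for which $\Phi(\bA\xx^*(\balpha))-\Phi^*$ is small. The second is to keep the regret
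\[
\Reg_T=\EE\sum_{t=1}^T\big(\Phi(\bA\xx_t)-\Phi^*\big)
\]
small while it learns.

\subsection{Applications}
\subsubsection{Convex Global Objective}
With $\bA=\boldsymbol I$, the manager prices every coordinate, and $\Phi$ can be any convex Lipschitz function of the action profile. If the social welfare $\sum_nr_n$ is concave, we can take $\Phi$ to be its negative. Noisy readings of the total welfare then suffice to find linear taxes that make the NE nearly efficient.

\subsubsection{Resource Allocation}
Let $\bA\xx$ be the weighted loads on $K$ resources. The cost can be the fuel bill of a utility company, the total delay in a data center, or the peak load. No target loads have to be specified in advance. If a target $\lstar$ is given, as in \cite{CBB}, we take $\Phi(\yy)=\|\yy-\lstar\|^2$.

\section{Game Control Algorithm}\label{sec:alg}
\begin{algorithm}[t]
\caption{Game Control by Price Pulses}\label{alg:main}
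\textbf{Input:} Pulse amplitude $b$, first turn $t_0$, and sequences of radii $\delta_j$, waiting times $w_j$ and cycle counts $I_j$.

\textbf{Initialization:} Broadcast the price $\boldsymbol0$ before turn $t_0$, and let $\balpha^{(0)}=\boldsymbol0$.

\textbf{For each epoch $j\ge0$, starting at turn $t_j$, do}
\begin{enumerate}
\item Broadcast the base price $\balpha^{(j)}$ for $w_j$ turns.
\item Let $m_j=\lceil\delta_jt_j^a/b\rceil$. Repeat the following \emph{cycle} $I_j$ times. Draw $\uu$ uniformly from the unit sphere of $\RR^K$, independently of the past. In four consecutive quarters of $m_j$ turns each, broadcast
\[
\balpha^{(j)},\qquad\balpha^{(j)}-\frac{\delta_j}{m_j\eta_t}\uu,\qquad\balpha^{(j)},\qquad\balpha^{(j)}+\frac{\delta_j}{m_j\eta_t}\uu .
\]
Record the estimate $(K/\delta_j)(\bar\phi_3-\bar\phi_1)\uu$, where $\bar\phi_i$ is the average observation in quarter $i$.
\item Let $\hh_j$ be the average of the $I_j$ estimates. Update the base price by the proportional rule
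\begin{equation}\label{eq:P}
\balpha^{(j+1)}=k\hh_j,
\end{equation}
or by the integral rule
\begin{equation}\label{eq:I}
\balpha^{(j+1)}=\begin{cases}\balpha^{(j)}+\gamma\hh_j&\text{if }\|\balpha^{(j)}+\gamma\hh_j\|\le B,\\ \boldsymbol0&\text{otherwise.}\end{cases}
\end{equation}
\item Let $t_{j+1}=t_j+w_j+4m_jI_j$.
\end{enumerate}
\textbf{End}
\end{algorithm}

Algorithm \ref{alg:main} describes the manager. The players follow \eqref{eq:play} throughout, and they do not need to know when they are being probed. We write $\balpha_t$ for the base price in force at turn $t$, with $\balpha_t=\boldsymbol0$ for $t<t_0$.

If there were no drift and no projection, the second quarter of a cycle would move the loads by exactly $\delta_j\uu$, and the fourth quarter would move them back. Hence $\hh_j$ estimates the gradient of the cost with respect to the \emph{loads}. This gradient remains informative where the gradient with respect to the prices vanishes. The pulses have amplitude $O(b)$. As the players slow down, the pulses become longer and their amplitude stays bounded.

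Both update rules raise the price of a load whose marginal cost is positive. The proportional rule needs no smoothness. The integral rule averages the observation noise over long epochs, which gives the optimal rate.

\subsection{Performance Guarantees}
Let $\Theta\ge2$ be a known upper bound on $K,D,1/R,G,\sigma,\Lambda,L$ and $1/\mu$. Throughout the paper, $C$ denotes a number of the form $\Theta^c$, where $c$ depends only on $a$ and may change from line to line. We write $f\lesssim g$ for $f\le Cg$. All hidden constants are thus polynomial in the parameters.

Our first result covers every convex cost, including nonsmooth costs and costs whose optimum is on the boundary.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{as:game}--\ref{as:cost} hold. Run Algorithm \ref{alg:main} with rule \eqref{eq:P}, $t_0=1$, $w_j=0$, $I_j=1$, $\delta_j=\delta\le\min\{1,R/2\}$, and $k,b\ge1$. Then $\|\pp_t\|\lesssim b+k/\delta$ for all $t$, and the following hold.

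(a) For every $T$,
\[
\frac{\Reg_T}{T}\lesssim\frac1k+\Delta,\qquad\text{where}\quad\Delta=\delta+\frac{k}{\delta b}+\frac{k}{\delta^2T^a}.
\]
In particular, $k=1/\delta=2\Theta T^{a/4}$ and $b=k^3$ give $\Reg_T\lesssim T^{1-a/4}$.

(b) Let $k\ge\Theta$, $\delta=k^{-3}$ and $b=k^7$. For every $T\ge k^{\max\{10/a,\,2/(1-a)\}}$, the price $\bar\balpha_T=\frac1T\sum_{t\le T}\balpha_t$ satisfies
\[
\EE\,\Phi(\bA\xx^*(\bar\balpha_T))-\Phi^*\lesssim1/k .
\]
\end{theorem}

Taking $k=C/\epsilon$ in part (b), the manager finds a price with an $\epsilon$-optimal NE, in expectation, after polynomially many turns and with polynomially bounded prices. Part (a) uses nothing about $\bg_t$ except its norm, so it also holds in games that are not monotone.

For the optimal rate we need some regularity.

\begin{assumption}\label{as:reg}
(i) The cost $\Phi$ is $\nu$-strongly convex and has an $H$-Lipschitz gradient. Its minimizer $\lstar$ over $\RR^K$ satisfies $\bA\xx^\circ=\lstar$.

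(ii) Let $\xopt$ be the NE with loads $\lstar$. There is a polyhedral cone $\CC$ such that $\XX$ and $\xopt+\CC$ coincide in $\BB(\xopt,R)$.
\end{assumption}

The condition $\bA\xx^\circ=\lstar$ is Slater's condition, as in \cite{CBB}. It makes $\xopt$ well defined. Indeed, the variational inequality of $F$ on $\XX\cap\{\bA\xx=\lstar\}$ has a unique solution $\xopt$, and the normal cone of this set is $N_\XX+\mathrm{range}(\AT)$. Hence the set of optimal prices
\[
\Nopt=\{\balpha:\bA\xx^*(\balpha)=\lstar\}=\{\balpha:F(\xopt)-\AT\balpha\in N_\XX(\xopt)\}
\]
is non-empty. After decreasing $R$, part (ii) holds for all polyhedral action sets, with any number of active constraints. It also holds for arbitrary convex sets when $\xopt$ is an interior point.

Part (ii) provides a constant $\kappa\ge1$ with two properties. First, by Hoffman's bound \cite{Hoffman},
\begin{equation}\label{eq:hoffman}
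\dist(\balpha,\Nopt)\le\kappa\,\dist\big(F(\xopt)-\AT\balpha,\,N_\XX(\xopt)\big)\qquad\text{for all }\balpha .
\end{equation}
Second, any two sequences $\xx_{t+1}=\Pi_\CC(\xx_t+\ff_t)$ and $\xx'_{t+1}=\Pi_\CC(\xx'_t+\ff'_t)$ that start from the same point of $\CC$ satisfy
\begin{equation}\label{eq:skorokhod}
\|\xx_t-\xx_t'\|\le\kappa\max_{s\le t}\Big\|\sum_{i<s}(\ff_i-\ff_i')\Big\| .
\end{equation}
This is the Lipschitz property of the polyhedral Skorokhod map \cite{Dupuis,Krejci}, and the Appendix recalls a short proof. If $\xopt$ is interior, then $\kappa=1$. For a badly conditioned cone, $\kappa$ can be large. Under Assumption \ref{as:reg}, we let $\Theta$ also bound $H$, $1/\nu$ and $\kappa$.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:game}--\ref{as:reg} hold. There are $\gamma,B,\theta,b,t_0$, depending only on $\Theta$ and $a$, such that Algorithm \ref{alg:main} with rule \eqref{eq:I} and
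\begin{equation}\label{eq:schedule}
\delta_j=t_j^{-1/4},\qquad w_j=\lceil\theta t_j\rceil,\qquad I_j=\lceil\theta t_j/m_j\rceil
\end{equation}
satisfies, for all $t,T\ge1$,
\[
\|\pp_t\|\lesssim1,\qquad\EE\big[\|\xx_t-\xopt\|^2+\dist(\balpha_t,\Nopt)^2\big]\lesssim t^{-1/2},\qquad\Reg_T\lesssim\sqrt T .
\]
With probability 1, $\xx_t\to\xopt$ and $\balpha_t$ converges to a point of $\Nopt$.
\end{theorem}

\begin{remark}
The amplitude of the pulses does not tend to zero, but their effect on the actions does. The average of $\pp_t$ over a cycle is within $\delta_j/2$ of the base price, since $(t+2m_j)^a-t^a\le2m_j$. The manager can also stop probing at any turn $t$ and keep the price $\balpha_t$, whose NE has expected excess cost $O(t^{-1/2})$.
\end{remark}

The next result shows that fast price changes are necessary.

\begin{definition}\label{def:static}
Let $\rho\ge1$. A turn $t$ is \emph{settled} if there is an $s<t$ such that $\sum_{i=s}^{t-1}\eta_i\ge1/\rho$ and $\|\pp_i-\pp_{t-1}\|\le\rho$ for all $s\le i<t$. A possibly randomized manager is \emph{$\rho$-quasi-static} if it ignores $\phi_t$ at every turn $t\ge2$ that is not settled.
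\end{definition}

This class contains the managers that jump to arbitrary prices and wait before they measure. It also contains the managers that add any perturbation of norm at most $\rho/4$ to a base price with $\|\balpha_{t+1}-\balpha_t\|\le\rho^2\eta_{t+1}/2$. For them every turn $t\ge2$ is settled, as one sees by taking the largest $s$ with $\sum_{i=s}^{t-1}\eta_i\ge1/\rho$. This covers price iterations on a slower time-scale than the players, and also on the same time-scale.

\begin{theorem}\label{thm:lower}
Let $\bA=\boldsymbol I$, $\xx_1=\boldsymbol0$ and $r_n(\xx)=\langle\bth_n,\xx_n\rangle-\frac12\|\xx_n\|^2$, with no noise. Consider either of the following settings:
\begin{itemize}
\item[(i)] $K$ players with $\XX_n=[-1,1]$, and $\Phi(\yy)=\|\yy\|_\infty$;
\item[(ii)] one player whose action set is the unit ball of $\RR^K$, and $\Phi(\yy)=\|\yy\|^2$.
\end{itemize}
Let a $\rho$-quasi-static manager know everything except $\bth$, and let it recommend a price $\hat\balpha$ after turn $T$. Then there is a $\bth\in40\rho\XX$ such that, with probability at least $1-T2^{-K}$, the cost equals $1$ at $\xx^*(\hat\balpha)$ and at every settled turn up to $T$. In both settings $\Phi^*=0$.
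\end{theorem}

These games satisfy our assumptions with $\Theta=41\rho K$. Theorem \ref{thm:general} applies to both settings, and Theorem \ref{thm:rate} applies to (ii). Algorithm \ref{alg:main} therefore solves them in time polynomial in $K$ and $\rho$. The unknown marginal rewards are of order $\rho$, so an efficient manager must make price swings that are comparable to them. The lower bound concerns scalar feedback, and does not apply to a manager who sees the load vector.

Finally, the regret in Theorem \ref{thm:rate} cannot be improved.

\begin{proposition}\label{prop:sqrt}
For every manager and every $T$, there is an instance satisfying Assumptions \ref{as:game}--\ref{as:reg} with $\Theta=4$ on which $\Reg_T\ge\sqrt T/100$. This holds even if the manager chooses the actions directly.
\end{proposition}

\section{Convergence Analysis}\label{sec:analysis}
We first study how the players respond to the pulses. We then treat the two update rules in turn.

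\subsection{Response to the Pulses}
Define the intended displacement
\[
\bpsi_t=-\sum_{i<t}\eta_i\AT(\pp_i-\balpha_i).
\]
It is zero while the manager waits and in the first quarter of a cycle. It equals $\delta_j\AT\uu$ in the third quarter, and $\|\bpsi_t\|\le\delta_j$ throughout epoch $j$. With $\vv_t=\bg_t-\AT\balpha_t$, the update \eqref{eq:play} reads
\begin{equation}\label{eq:perturbed}
\xx_{t+1}=\Pi_\XX(\xx_t+\eta_t\vv_t+\bpsi_{t+1}-\bpsi_t).
\end{equation}
We call $\zz_t=\xx_t-\bpsi_t$ the \emph{center}. A cycle measures the gradient well if the center hardly moves during it.

The first lemma is deterministic and holds for any sequences $\vv_t,\bpsi_t$. Part (b) bounds the motion of the center no matter how often $\bpsi_t$ oscillates. It is a discrete form of the interior-ball estimate for reflected processes \cite{Tanaka}. For $\xx\in\XX$, write $\xx^\delta=\xx+\frac\delta R(\xx^\circ-\xx)$.

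\begin{lemma}\label{lem:center}
Let $\xx_s\in\XX$, and let \eqref{eq:perturbed} hold for $s\le t<s'$. Suppose that $\|\vv_t\|\le V$ and $\|\bpsi_t\|\le\delta\le R/2$ throughout.

(a) For every $\xx\in\XX$, we have $\|\zz_t-\xx^\delta\|\le D$ and
\[
\|\zz_{t+1}-\xx^\delta\|^2\le\|\zz_t-\xx^\delta\|^2+2\eta_t\langle\vv_t,\zz_t-\xx^\delta\rangle+\eta_t^2V^2 .
\]

(b) The path length of the center satisfies
\[
\sum_{t=s}^{s'-1}\|\zz_{t+1}-\zz_t\|\le\frac DR\Big(D+3V\sum_{t=s}^{s'-1}\eta_t\Big).
\]
\end{lemma}
\begin{proof}
We have $\zz_{t+1}=\zz_t+\eta_t\vv_t-\nn_t$ for some $\nn_t\in N_\XX(\xx_{t+1})$. By convexity $\BB(\xx^\delta,\delta)\subset\XX$, so $\xx^\delta+\bpsi_t\in\XX$. This gives $\|\zz_t-\xx^\delta\|\le D$ and $\langle\nn_t,\zz_{t+1}-\xx^\delta\rangle\ge0$. Hence $\|\zz_{t+1}-\xx^\delta\|\le\|\zz_t+\eta_t\vv_t-\xx^\delta\|$, which proves (a).

Since $\BB(\xx^\circ,R)\subset\XX$, we have $\langle\nn_t,\xx_{t+1}-\xx^\circ\rangle\ge R\|\nn_t\|$. Thus $\langle\nn_t,\zz_{t+1}-\xx^\circ\rangle\ge\frac R2\|\nn_t\|$, and
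\[
\|\zz_{t+1}-\xx^\circ\|^2-\|\zz_t-\xx^\circ\|^2\le2\langle\zz_{t+1}-\zz_t,\zz_{t+1}-\xx^\circ\rangle\le2\eta_tVD-R\|\nn_t\| .
\]
Summing gives $R\sum_t\|\nn_t\|\le D^2+2VD\sum_t\eta_t$. Part (b) follows from $\|\zz_{t+1}-\zz_t\|\le\eta_tV+\|\nn_t\|$ and $R\le D$.
\end{proof}

Let $\Phi_\delta(\yy)$ be the average of $\Phi$ over $\BB(\yy,\delta)$. This function is convex, and $\Phi\le\Phi_\delta\le\Phi+\Lambda\delta$ wherever that ball lies in $\YY$. For $\uu$ uniform on the unit sphere \cite{FKM},
\begin{equation}\label{eq:fkm}
\nabla\Phi_\delta(\yy)=\tfrac K\delta\,\EE\big[(\Phi(\yy+\delta\uu)-\Phi(\yy))\uu\big].
\end{equation}

\begin{lemma}\label{lem:cycle}
Consider a cycle with radius $\delta$ and quarter length $m$. Let $\yy$ be the load at its first turn, and let $\omega$ be the path length of the center during the cycle. Its estimate has norm at most $C/\delta$ and equals $\nabla\Phi_\delta(\yy)+\bzeta+\ee$. Conditionally on the history before the cycle,
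\[
\EE\bzeta=\boldsymbol0,\qquad\EE\|\bzeta\|^2\le K^2\Lambda_0^2+\frac{2K^2\sigma^2}{m\delta^2},\qquad\text{and surely}\quad\|\ee\|\le\frac{2K\Lambda_1\omega}{\delta}.
\]
Here $\Lambda_0$ is the Lipschitz constant of $\Phi$ on $\BB(\yy,\delta)$. The number $\Lambda_1$ is its Lipschitz constant on any set that contains this ball and the loads visited in the cycle.
\end{lemma}
\begin{proof}
The norm bound follows from $|\bar\phi_3-\bar\phi_1|\le\Lambda D+2\sigma$. Since $\bA\AT=\boldsymbol I$, the load is within $\omega$ of $\yy$ in the first quarter, and within $\omega$ of $\yy+\delta\uu$ in the third. So, up to a vector $\ee$ with the stated bound, the estimate equals
\[
\tfrac K\delta\big(\Phi(\yy+\delta\uu)-\Phi(\yy)\big)\uu+\tfrac K\delta(\bar\xi_3-\bar\xi_1)\uu ,
\]
where $\bar\xi_i$ is the average noise in quarter $i$. The first term has norm at most $K\Lambda_0$, and its mean is $\nabla\Phi_\delta(\yy)$ by \eqref{eq:fkm}. Given $\uu$, the variable $\bar\xi_3-\bar\xi_1$ has mean zero and second moment at most $2\sigma^2/m$.
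\end{proof}

\subsection{The Proportional Rule}
Under rule \eqref{eq:P}, the players' own updates perform online gradient descent \cite{Zinkevich} on the cost. The next inequality expresses this with two free comparison points. One choice of these points will give the regret, and another will give the equilibrium guarantee.

\begin{lemma}\label{lem:master}
In the setting of Theorem \ref{thm:general}, $\|\pp_t\|\lesssim b+k/\delta$. Fix $T$ and let $\bar\Phi=\frac1T\sum_{t\le T}\Phi(\bA\xx_t)$. There is a random affine function $Z$ such that, for all $\xx,\xx'\in\XX$,
\begin{equation}\label{eq:master}
\frac1T\sum_{t\le T}\langle\bg_t,\xx-\xx_t\rangle+\langle\bar\balpha_T,\bA(\xx'-\xx)\rangle+k\big(\bar\Phi-\Phi(\bA\xx')\big)\le C(T^{a-1}+k\Delta)+kZ(\yy),
\end{equation}
where $\yy=\bA(\xx'+\xx^\delta-\xx)\in\YY$. The function $Z$ has mean zero at each fixed point, and
\[
\EE\sup_{\YY}|Z|\lesssim\sqrt{\delta/b+1/(\delta^2T)} .
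\]
\end{lemma}
\begin{proof}
Since $m_j\le t_j$, we have $t_{j+1}\le5t_j$ and $m_{j+1}\le5m_j$. So the pulses have norm at most $5b$. By Lemma \ref{lem:cycle}, $\|\balpha_t\|\lesssim k/\delta$. This proves the bound on the prices, and Lemma \ref{lem:center} applies with $V\lesssim k/\delta$.

Divide the inequality of Lemma \ref{lem:center}(a) by $2\eta_t$ and sum. Since $1/\eta_t$ is increasing,
\begin{equation}\label{eq:ogd}
\frac1T\sum_{t\le T}\langle\bg_t-\AT\balpha_t,\xx^\delta-\zz_t\rangle\le\frac{D^2}{2T\eta_T}+\frac{V^2}{2T}\sum_{t\le T}\eta_t\lesssim T^{a-1}+k\Delta .
\end{equation}

Each epoch is a single cycle. Let $\yy_j,\bzeta_j,\omega_j$ be the quantities of Lemma \ref{lem:cycle} for epoch $j$, with the path length counted only up to turn $T$. The point $\yy$ is within $D/2$ of $\bA\XX$, so $\BB(\yy,\delta)\subset\YY$. Let $t\le T$ be a turn in epoch $j+1$. Then $\|\bA\zz_t-\yy_j\|\le\omega_j+\omega_{j+1}$. Lemma \ref{lem:cycle} and the convexity of $\Phi_\delta$ give
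\begin{align}
\tfrac1k\langle\balpha_t,\bA\zz_t-\yy\rangle&\ge\langle\nabla\Phi_\delta(\yy_j)+\bzeta_j,\yy_j-\yy\rangle-\tfrac C\delta(\omega_j+\omega_{j+1})\nonumber\\
&\ge\Phi(\bA\xx_t)-\Phi(\bA\xx')+\langle\bzeta_j,\yy_j-\yy\rangle-C\delta-\tfrac C\delta(\omega_j+\omega_{j+1}).\label{eq:subgrad}
\end{align}
Let $l_j$ be the number of turns $t\le T$ in epoch $j+1$. It is deterministic, and $l_j\le20\min\{m_j,\bar m\}$, where $\bar m=1+\delta T^a/b$. By Lemma \ref{lem:center}(b),
\[
\frac1{T\delta}\sum_jl_j(\omega_j+\omega_{j+1})\lesssim\frac{\bar m}{T\delta}\cdot\frac k\delta T^{1-a}=\frac{k}{\delta^2T^a}+\frac{k}{\delta b}\le\Delta .
\]
Epoch $0$ has four turns and base price zero, so it contributes an error of at most $C/T\lesssim\Delta$. Define $Z(\yy)=\frac1T\sum_jl_j\langle\bzeta_j,\yy-\yy_j\rangle$. Averaging \eqref{eq:subgrad} yields
\begin{equation}\label{eq:avg}
\frac1T\sum_{t\le T}\langle\balpha_t,\bA\zz_t-\yy\rangle\ge k\big(\bar\Phi-\Phi(\bA\xx')-C\Delta-Z(\yy)\big).
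\end{equation}
Now $\bA\zz_t-\bA\xx^\delta=(\bA\zz_t-\yy)+\bA(\xx'-\xx)$, and $\xx^\delta-\zz_t$ is within $C\delta$ of $\xx-\xx_t$. Substituting \eqref{eq:avg} in \eqref{eq:ogd} proves \eqref{eq:master}.

Finally, $Z(\bA\xx^\circ)$ and the gradient of $Z$ are sums of martingale differences. Their second moments are at most
\[
\frac{C}{T^2}\sum_jl_j^2\Big(1+\frac1{m_j\delta^2}\Big)\lesssim\frac{\bar m+\delta^{-2}}{T}\lesssim\frac\delta b+\frac1{\delta^2T}.
\]
Since $\YY\subset\BB(\bA\xx^\circ,2D)$, the claims about $Z$ follow.
\end{proof}

\subsection{A Lyapunov Function for the Integral Rule}
For the rest of this section, Assumptions \ref{as:game}--\ref{as:reg} hold. The map $\balpha\mapsto-\nabla\Phi(\bA\xx^*(\balpha))$ need not be monotone, so the non-expansiveness argument of \cite{CBB} is not available. The equilibrium cost alone does not measure progress either, because it has plateaus. We therefore introduce
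\[
W(\balpha)=\langle F(\xopt)-\AT\balpha,\ \xx^*(\balpha)-\xopt\rangle ,
\]
which keeps decreasing while the price crosses a plateau. Write $\varepsilon(\balpha)=\|\bA\xx^*(\balpha)-\lstar\|$.

\begin{lemma}\label{lem:eb}
For every $\balpha$, with $\xx=\xx^*(\balpha)$ and $\varepsilon=\varepsilon(\balpha)$, the following hold.

(a) $\mu\|\xx-\xopt\|^2\le W(\balpha)\le\varepsilon\,\dist(\balpha,\Nopt)$, and $W(\balpha)\ge R\|\balpha\|-2GD$.

(b) $\|\xx-\xopt\|\lesssim\varepsilon$, and $\dist(\balpha,\Nopt)\lesssim(1+\|\balpha\|)\varepsilon$.
\end{lemma}
\begin{proof}
By \eqref{eq:vi}, $W(\balpha)\ge\langle F(\xopt)-F(\xx),\xx-\xopt\rangle\ge\mu\|\xx-\xopt\|^2$. For any $\balpha^*\in\Nopt$, \eqref{eq:vi} at $\balpha^*$ gives $W(\balpha)\le\langle\balpha^*-\balpha,\bA\xx-\lstar\rangle$. For $\balpha\neq\boldsymbol0$, testing \eqref{eq:vi} at the point $\xx^\circ-R\AT\balpha/\|\balpha\|$ gives
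\begin{equation}\label{eq:slater}
R\|\balpha\|\le GD+\langle\balpha,\lstar-\bA\xx\rangle\le2GD+W(\balpha),
\end{equation}
which also holds for $\balpha=\boldsymbol0$. This proves (a), and shows that $\Nopt\subset\BB(\boldsymbol0,GD/R)$.

Let $\varepsilon_0=\min\{R/2,\ \mu R^3/(12GD)\}$. If $\varepsilon>\varepsilon_0$, then (b) follows from $\|\xx-\xopt\|\le D$ and $\dist(\balpha,\Nopt)\le\|\balpha\|+GD/R$.

Suppose that $\varepsilon\le\varepsilon_0$. The first inequality in \eqref{eq:slater} gives $\|\balpha\|\le2GD/R$. By (a), $\mu\|\xx-\xopt\|^2\le3GD\varepsilon/R$, so $\|\xx-\xopt\|\le R/2$. Every normal cone of $\CC$ is contained in the normal cone at its apex. Hence $F(\xx)-\AT\balpha\in N_\XX(\xx)\subset N_\XX(\xopt)$, and \eqref{eq:hoffman} gives
\[
\dist(\balpha,\Nopt)\le\kappa L\|\xx-\xopt\| .
\]
Combining this with (a) gives $\|\xx-\xopt\|\le\kappa L\varepsilon/\mu$, and (b) follows.
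\end{proof}

The next lemma shows that one step of rule \eqref{eq:I} contracts a Lyapunov function, up to the error in the gradient.

\begin{lemma}\label{lem:lyap}
Let $\gamma=\Theta^{-2}$. There are fixed powers $\lambda$, $B$ and $1/\chi\ge2$ of $\Theta$, with $B\ge2GD/R$, such that
\[
U(\balpha)=W(\balpha)+\lambda\big(\Phi(\bA\xx^*(\balpha))-\Phi^*\big)
\]
has the following properties for $\|\balpha\|\le B$. First, $\varepsilon(\balpha)^2\lesssim U(\balpha)\lesssim\varepsilon(\balpha)^2$. Second, if rule \eqref{eq:I} with $\hh=\nabla\Phi(\bA\xx^*(\balpha))+\ee$ maps $\balpha$ to $\balpha^+$, then
\[
U(\balpha^+)\le(1-2\chi)U(\balpha)+C\|\ee\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\balpha'=\balpha+\gamma\hh$, $\xx=\xx^*(\balpha)$, $\xx'=\xx^*(\balpha')$, $s=\|\xx'-\xx\|$ and $\varepsilon=\varepsilon(\balpha)$. Adding \eqref{eq:vi} for the two prices gives $\gamma\langle\hh,\bA(\xx'-\xx)\rangle\le-\mu s^2$. Since $\gamma\le\mu/H$, smoothness and Young's inequality yield
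\begin{equation}\label{eq:descent}
\Phi(\bA\xx')-\Phi(\bA\xx)\le-\frac\mu\gamma s^2+\|\ee\|s+\frac H2s^2\le-\frac{\mu}{4\gamma}s^2+\frac\gamma\mu\|\ee\|^2 .
\end{equation}
For the other term,
\begin{align}
W(\balpha')-W(\balpha)&=\langle F(\xopt)-\AT\balpha,\xx'-\xx\rangle-\gamma\langle\hh,\bA\xx'-\lstar\rangle\nonumber\\
&\stackrel{(a)}{\le}L\|\xx-\xopt\|s-\gamma\nu\varepsilon^2+\gamma\|\ee\|\varepsilon+\gamma(H\varepsilon+\|\ee\|)s\nonumber\\
&\stackrel{(b)}{\le}-\frac{\gamma\nu}2\varepsilon^2+C_1(s^2+\|\ee\|^2),\label{eq:Wstep}
\end{align}
where $C_1$ is a fixed power of $\Theta$. In (a) we used $\langle F(\xx)-\AT\balpha,\xx'-\xx\rangle\le0$, the bound $\|\nabla\Phi(\bA\xx)\|\le H\varepsilon$, and $\langle\nabla\Phi(\bA\xx),\bA\xx-\lstar\rangle\ge\nu\varepsilon^2$. In (b) we used Young's inequality and $\|\xx-\xopt\|\lesssim\varepsilon$. The last bound holds for all prices, so $C_1$ does not depend on $B$.

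Choose $\lambda\ge4\gamma C_1/\mu$. Then \eqref{eq:descent} and \eqref{eq:Wstep} give
\[
U(\balpha')\le U(\balpha)-\tfrac{\gamma\nu}2\varepsilon^2+C\|\ee\|^2 .
\]
Next choose $B\ge(3GD+\lambda\Lambda D)/R$. If $\|\balpha'\|>B$, Lemma \ref{lem:eb}(a) gives $U(\balpha')\ge GD+\lambda\Lambda D\ge U(\boldsymbol0)$. So $U(\balpha^+)\le U(\balpha')$ in both cases of \eqref{eq:I}.

For $\|\balpha\|\le B$, Lemma \ref{lem:eb} and $0\le\Phi(\bA\xx)-\Phi^*\le H\varepsilon^2/2$ give $\mu\varepsilon^2\le U(\balpha)\lesssim\varepsilon^2$. We can therefore choose $\chi$ such that $2\chi U(\balpha)\le\gamma\nu\varepsilon^2/2$ on this ball.
\end{proof}

\subsection{Finite Time Accuracy of an Epoch}
Fix $\gamma,B,\chi$ as in Lemma \ref{lem:lyap}, let $\theta=\chi/6$, and use the schedule \eqref{eq:schedule}. The amplitude $b\ge1$ is still free. In this subsection the constants $C$ do not depend on $b$ or $t_0$. We assume that $t_0$ is \emph{large}, meaning that $t_0\ge(\Theta b)^c$ for a sufficiently large $c$ that depends only on $a$.

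Fix an epoch $j$ and condition on the history before it. We drop the index $j$ from $\balpha^{(j)},\delta_j,m_j,I_j$, and write $\hat\xx=\xx^*(\balpha)$ and $\varepsilon=\varepsilon(\balpha)$. For large $t_0$,
\begin{equation}\label{eq:sizes}
\eta_{t_j}\le\delta\le\frac1b,\qquad m\eta_{t_j}\le\frac{2\delta}b,\qquad I\ge\frac b\delta,\qquad(1+\theta)t_j\le t_{j+1}\le(1+\chi)t_j .
\end{equation}
The third bound follows from $I\ge\theta t_j/m\ge\theta bt_j^{1-a}/(2\delta)$. The upper bound on $t_{j+1}$ follows from $t_{j+1}-t_j\le5\theta t_j+4m+1$.

For general convex sets, Lemma \ref{lem:center} only shows that the pulses move the players by $O(\sqrt\delta)$. The optimal rate requires $O(\delta)$ near the optimum, and we obtain this from \eqref{eq:skorokhod}.

\begin{lemma}\label{lem:track}
There is an event $\mathcal E_j$ of probability at least $1-\delta^4$ on which
\begin{align*}
\|\xx_t-\hat\xx\|&\lesssim\|\xx_{t_j}-\hat\xx\|+\delta+\sqrt\delta\,\varepsilon&&\text{for }t_j\le t\le t_{j+1},\\
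\|\xx_t-\hat\xx\|&\lesssim\delta+\sqrt\delta\,\varepsilon&&\text{for }t_j+w_j\le t\le t_{j+1}.
\end{align*}
\end{lemma}
\begin{proof}
Let $q=\lfloor t_j^a/(2\Theta^2)\rfloor$. Let $\mathcal E_j$ be the event that $\|\sum_{i=s}^{t-1}\eta_i\MM_i\|\le\delta$ whenever $t_j\le s<t\le\min\{s+q,t_{j+1}\}$. A sum of vector martingale differences with norms at most $c_i$ has norm larger than $\delta$ with probability at most $2\exp(-\delta^2/(2\sum_ic_i^2))$ \cite{Pinelis}. Since $a>1/2$ and $t_0$ is large, $\mathcal E_j$ fails with probability at most
\[
2t_j^2\exp\big(-t_j^{a-1/2}/(8G^2)\big)\le1/t_j=\delta^4 .
\]

Work on $\mathcal E_j$, and fix a turn $s$ of the epoch. For $s\le t\le\min\{s+q,t_{j+1}\}$, let $d_t=\|\xx_t-\hat\xx\|$ and $\tau_t=\sum_{i=s}^{t-1}\eta_i\le1/(2\Theta^2)$. We move the noise into the displacement. Then \eqref{eq:perturbed} holds with $\vv_t$ and $\bpsi_t$ replaced by
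\[
\tilde\vv_t=F(\xx_t)-\AT\balpha,\qquad\tilde\bpsi_t=\bpsi_t-\bpsi_s+\sum_{i=s}^{t-1}\eta_i\MM_i ,
\]
where $\|\tilde\vv_t\|\le G+B$ and $\|\tilde\bpsi_t\|\le3\delta\le R/2$.

\emph{A global bound.} By \eqref{eq:vi} and strong monotonicity, $\langle\tilde\vv_t,\xx_t-\hat\xx\rangle\le-\mu d_t^2$. The vector $\boldsymbol w_t=\xx_t-\tilde\bpsi_t-\hat\xx^{3\delta}$ is within $C\delta$ of $\xx_t-\hat\xx$, and both have norm at most $D$. Lemma \ref{lem:center}(a) with radius $3\delta$, together with $\eta_t\le\delta$, gives
\[
\|\boldsymbol w_{t+1}\|^2\le(1-2\mu\eta_t)\|\boldsymbol w_t\|^2+C\eta_t\delta .
\]
Therefore
\begin{equation}\label{eq:global}
d_t\le e^{-\mu\tau_t}d_s+C\sqrt\delta .
\end{equation}

\emph{A local bound.} Suppose that $d_s+\|\hat\xx-\xopt\|\le R/2$. Consider the unperturbed play $\xx'_{t+1}=\Pi_\XX(\xx'_t+\eta_t(F(\xx'_t)-\AT\balpha))$ with $\xx'_s=\xx_s$. The point $\hat\xx$ is fixed by this update, and $1-2\mu\eta_t+L^2\eta_t^2\le1-\mu\eta_t$. So $\|\xx'_t-\hat\xx\|\le e^{-\mu\tau_t/2}d_s$.

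By this bound and \eqref{eq:global}, both $\xx_t$ and $\xx_t'$ stay in the interior of $\BB(\xopt,R)$. There, $\XX$ and $\xopt+\CC$ have the same normal cones. Hence all the projections in the two sequences are also projections onto $\xopt+\CC$. By \eqref{eq:skorokhod},
\[
\max_t\|\xx_t-\xx_t'\|\le3\kappa\delta+\frac{\kappa L}{2\Theta^2}\max_t\|\xx_t-\xx_t'\| .
\]
Since $\kappa L\le\Theta^2$, we obtain
\begin{equation}\label{eq:local}
d_t\le e^{-\mu\tau_t/2}d_s+6\kappa\delta .
\end{equation}

\emph{Combining the bounds.} If $d_s+\|\hat\xx-\xopt\|>R/2$, then $1\lesssim d_s+\varepsilon$ by Lemma \ref{lem:eb}(b). So in both cases, \eqref{eq:global} and \eqref{eq:local} imply
\[
d_t\le\big(e^{-\mu\tau_t/2}+C\sqrt\delta\big)d_s+C(\delta+\sqrt\delta\,\varepsilon).
\]
For large $t_0$, the factor in front of $d_s$ is at most $2$. For $t=s+q$ we have $\tau_t\ge1/(8\Theta^2)$, and the factor is at most $1-1/(64\Theta^3)$. Iterating over consecutive windows of $q$ turns gives
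\[
d_t\le2\Big(1-\frac1{64\Theta^3}\Big)^{\lfloor(t-t_j)/q\rfloor}d_{t_j}+C(\delta+\sqrt\delta\,\varepsilon).
\]
This proves the first claim. For $t\ge t_j+w_j$ the exponent is at least $\lfloor\theta t_j^{1-a}\rfloor$. Since $a<1$ and $t_0$ is large, the first term is then at most $\delta$.
\end{proof}

The last lemma shows that the bias caused by a finite amplitude is proportional to $\varepsilon$. This is why a constant amplitude suffices for exact convergence.

\begin{lemma}\label{lem:accuracy}
We have $\EE\|\hh_j-\nabla\Phi(\bA\hat\xx)\|^2\lesssim\delta^2+\varepsilon^2/b$.
\end{lemma}
\begin{proof}
Index the cycles of the epoch by $i$. By Lemma \ref{lem:cycle},
\[
\hh_j-\nabla\Phi(\bA\hat\xx)=\frac1I\sum_i\big(\nabla\Phi_\delta(\yy_i)-\nabla\Phi(\bA\hat\xx)\big)+\frac1I\sum_i\ee_i+\frac1I\sum_i\bzeta_i .
\]
Apply Lemma \ref{lem:center}(b) to the $4mI$ probing turns, with $V=G+B$. By \eqref{eq:sizes},
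\[
\sum_i\omega_i\lesssim1+Im\eta_{t_j}\lesssim I\delta/b .
\]
On $\mathcal E_j$, every load visited while probing is within $C(\delta+\sqrt\delta\,\varepsilon)$ of $\bA\hat\xx$. So the first average has norm at most $C(\delta+\sqrt\delta\,\varepsilon)$. Since $\nabla\Phi(\lstar)=\boldsymbol0$, we can take $\Lambda_0,\Lambda_1\lesssim\varepsilon+\delta$ in every cycle. The second average then has norm at most $C(\varepsilon+\delta)/b$.

Outside $\mathcal E_j$, we take $\Lambda_0,\Lambda_1\le\Lambda$, and both averages have norm at most $C$. This happens with probability at most $\delta^4$. In particular, $\EE\Lambda_0^2\lesssim\varepsilon^2+\delta^2$ in every cycle. The $\bzeta_i$ are martingale differences, so
\[
\EE\Big\|\frac1I\sum_i\bzeta_i\Big\|^2\lesssim\frac{\varepsilon^2+\delta^2}I+\frac1{Im\delta^2}.
\]
The lemma follows from $\delta\le1/b$, $I\ge b$ and $Im\ge\theta t_j=\theta\delta^{-4}$.
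\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Quasi-Static Managers}
In both settings of Theorem \ref{thm:lower}, $\XX$ is the unit ball of a norm $\|\cdot\|_\XX$, and $\Phi=1$ on its boundary. Also, $F(\xx)=\bth-\xx$ and $\xx^*(\balpha)=\Pi_\XX(\bth-\balpha)$. We show that a settled turn reveals nothing unless the price is already close to $\bth$.

\begin{lemma}\label{lem:boundary}
If turn $t$ is settled and $\|\bth-\pp_{t-1}\|_\XX\ge20\rho$, then $\xx_t$ is on the boundary of $\XX$.
\end{lemma}
\begin{proof}
Take $s$ as in Definition \ref{def:static}. For $s\le i<t$ we have $\xx_{i+1}=\Pi_\XX(\xx_i+\eta_i\ff_i)$, where $\ff_i=\bth-\pp_i-\xx_i$. Moreover, $\|\ff_i-(\bth-\pp_{t-1})\|_\XX\le\rho+1\le2\rho$.

In setting (i), one coordinate of $\ff_i$ has a constant sign and magnitude at least $18\rho$. Since $\sum_i\eta_i\ge1/\rho$, that player reaches an endpoint of $[-1,1]$ and stays there.

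In setting (ii), write $\bth-\pp_{t-1}=\beta\uu$ with $\|\uu\|=1$ and $\beta\ge20\rho$. Then $\|\ff_i-\beta\uu\|\le\beta/10$. The convex cone $\mathcal K=\{\xx:\langle\xx,\uu\rangle\ge\|\xx\|/2\}$ contains every $\ff_i$, and $\langle\xx,\ff_i\rangle\ge0$ for $\xx\in\mathcal K$. The projection onto the ball is a positive scaling. So once an iterate is in $\mathcal K$, all later iterates up to turn $t$ are in $\mathcal K$, and their norms do not decrease.

Suppose that $\|\xx_t\|<1$. The steps with $\xx_{i+1}\notin\mathcal K$ form an initial segment of the window. For these steps $\langle\xx_{i+1},\uu\rangle<1/2$. Since $\uu\in\XX$,
\[
\|\xx_{i+1}-\uu\|^2-\|\xx_i-\uu\|^2\le2\eta_i\langle\ff_i,\xx_{i+1}-\uu\rangle\le2\eta_i\big(-\tfrac\beta2+\tfrac\beta5\big)=-0.6\beta\eta_i .
\]
Their step sizes therefore sum to at most $4/(0.6\beta)$. Each remaining step ends in the interior of the ball, so it involves no projection and increases $\langle\xx_i,\uu\rangle$ by at least $0.9\beta\eta_i$. These step sizes sum to at most $2/(0.9\beta)$. Altogether $\sum_i\eta_i<9/\beta<1/\rho$, a contradiction.
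\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Draw $\bth$ uniformly from $40\rho\XX$, and fix the manager's random draws. Consider a fictitious run in which $\phi_1=0$ and $\phi_t=1$ at every settled turn. Whether a turn is settled depends only on earlier prices. So this run determines $\pp_1,\dots,\pp_{T-1}$ and $\hat\balpha$, independently of $\bth$.

By comparing volumes, each of these $T$ prices is within $\|\cdot\|_\XX$-distance $20\rho$ of $\bth$ with probability at most $2^{-K}$. Suppose that none of them is. By Lemma \ref{lem:boundary} and induction on $t$, the true run has the same prices and has cost $1$ at every settled turn. Also $\bth-\hat\balpha\notin\XX$, so the cost at $\xx^*(\hat\balpha)$ is $1$. Averaging over the manager's draws and then choosing the worst $\bth$ completes the proof.
\end{proof}

The same argument applies to a manager that queries the exact equilibrium cost $\Phi(\bA\xx^*(\balpha))$ at adaptively chosen prices.

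\subsection{Optimality of the Regret}
\begin{proof}[Proof of Proposition \ref{prop:sqrt}]
We use the standard two-point argument, as in \cite{Shamir}. Take one player with $\XX=[-1,1]$, $\bA=1$, $r_1(x)=-x^2/2$ and exact gradients. Let $\beta=\frac12T^{-1/4}$ and $\Phi_\pm(y)=(y\mp\beta)^2/8$. Let $\phi_t\in\{-1,1\}$ have mean $\Phi_\pm(x_t)\in[0,9/32]$. Write $\mathbb P_\pm$ and $\Reg_T^\pm$ for the two laws and regrets.

The conditional Kullback--Leibler divergence at turn $t$ is at most the chi-square divergence. It is therefore at most
\[
2\big(\Phi_+(x_t)-\Phi_-(x_t)\big)^2=\tfrac12\beta^2x_t^2\le\beta^2(x_t-\beta)^2+\beta^4 .
\]
Hence $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le8\beta^2\Reg_T^++T\beta^4$. If $\Reg_T^+>T\beta^2/8=\sqrt T/32$, we are done. Otherwise the divergence is at most $1/8$, and by Pinsker's inequality the total variation distance is at most $1/4$. Then
\[
\Reg_T^++\Reg_T^-\ge\frac{\beta^2}8\sum_{t\le T}\big(\mathbb P_+(x_t\le0)+\mathbb P_-(x_t>0)\big)\ge\frac{3\sqrt T}{128},
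\]
so one of the two regrets is at least $\sqrt T/100$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
One noisy number per turn is enough to move the NE of an unknown strongly monotone game close to the global optimum of any convex cost of the priced loads, in polynomial time. In the regular case, the regret has the same order in $T$ as if the manager chose the actions itself. Both results rely on measuring the players before they settle, since a quasi-static manager can need exponentially many turns.

Several questions remain open. We do not claim that the exponents in Theorem \ref{thm:general} are optimal. Theorem \ref{thm:rate} does not cover an optimum on a curved part of the boundary of $\XX$, and its pulses do not vanish. Finally, the algorithm uses the fact that the players run gradient play with a common, known step size. It would be valuable to identify the other learning rules whose transients can be exploited in the same way.

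\appendices
\section{Proofs from Section \ref{sec:alg}}
\subsection{Proof for Theorem \ref{thm:general}}
The bound on the prices is part of Lemma \ref{lem:master}. For part (a), let $\xx=\xx'$ be a fixed minimizer of $\Phi(\bA\,\cdot)$ over $\XX$. The first term in \eqref{eq:master} is at least $-GD$, the second is zero, and $\EE Z(\yy)=0$. Dividing by $k$ gives $\EE\bar\Phi-\Phi^*\lesssim1/k+\Delta$.

For part (b), define
\[
\hat\xx=\xx^*(\bar\balpha_T),\qquad\bar\xx=\frac1T\sum_{t\le T}\xx_t,\qquad Q=\frac1T\sum_{t\le T}\|\xx_t-\hat\xx\|^2,\qquad Z'=\sup_{\xx\in\XX}\Big|\frac1T\sum_{t\le T}\langle\MM_t,\xx-\xx_t\rangle\Big| .
\]
Splitting $\xx-\xx_t$ at $\xx^\circ$ leaves two sums of bounded martingale differences, so $\EE Z'\lesssim T^{-1/2}$. Strong monotonicity and \eqref{eq:vi} give
\[
\frac1T\sum_{t\le T}\langle\bg_t,\hat\xx-\xx_t\rangle\ge\mu Q+\langle F(\hat\xx),\hat\xx-\bar\xx\rangle-Z'\ge\mu Q+\langle\bar\balpha_T,\bA(\hat\xx-\bar\xx)\rangle-Z' .
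\]
Inequality \eqref{eq:master} holds along every sample path, so we may take $\xx=\hat\xx$ and $\xx'=\bar\xx$. The two terms with $\bar\balpha_T$ cancel, and $\bar\Phi\ge\Phi(\bA\bar\xx)$ by Jensen's inequality. Thus
\[
\mu Q\le C(T^{a-1}+k\Delta)+k\sup_\YY|Z|+Z' .
\]
The condition on $T$ gives $T^a\ge k^{10}$ and $T^{1-a}\ge k^2$, and hence $T\ge k^{12}$. Therefore $\Delta\le3k^{-3}$ and $\EE\sup_\YY|Z|\lesssim k^{-3}$, which yields $\EE Q\lesssim k^{-2}$. Finally, $\Phi(\bA\hat\xx)\le\bar\Phi+\Lambda\sqrt Q$. Taking expectations and using part (a) completes the proof. \hfill$\square$

\subsection{Proof for Theorem \ref{thm:rate}}
Take $\gamma,B,\chi$ from Lemma \ref{lem:lyap}, and let $\theta=\chi/6$. Write $U_j=U(\balpha^{(j)})$ and $\varepsilon_j=\varepsilon(\balpha^{(j)})$. Lemmas \ref{lem:lyap} and \ref{lem:accuracy} give
\[
\EE U_{j+1}\le\big(1-2\chi+C_2/b\big)\EE U_j+C_2t_j^{-1/2},
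\]
where $C_2$ is a power of $\Theta$ that does not depend on $b$ or $t_0$. Choose $b=C_2/\chi$, and then choose $t_0$ large. Both are at most $C$, and from here on constants may depend on them. By \eqref{eq:sizes}, $\|\pp_t\|\le B+2b\lesssim1$.

Since $t_{j+1}\le(1+\chi)t_j$ and $(1-\chi)\sqrt{1+\chi}\le1-\chi/2$,
\[
\sqrt{t_{j+1}}\,\EE U_{j+1}\le(1-\chi/2)\sqrt{t_j}\,\EE U_j+2C_2 .
\]
Also $\sqrt{t_0}\,U_0\lesssim1$. Hence $\EE\varepsilon_j^2\lesssim\EE U_j\lesssim t_j^{-1/2}$. By Lemma \ref{lem:eb}(b),
\[
\EE\,\dist(\balpha^{(j)},\Nopt)^2\lesssim t_j^{-1/2},\qquad\|\xx^*(\balpha^{(j)})-\xopt\|\lesssim\varepsilon_j .
\]
Let $j\ge1$. On $\mathcal E_{j-1}$, the second bound of Lemma \ref{lem:track} gives $\|\xx_{t_j}-\xopt\|\lesssim\delta_{j-1}+\varepsilon_{j-1}$. On $\mathcal E_{j-1}\cap\mathcal E_j$, its first bound then gives $\|\xx_t-\xopt\|\lesssim\delta_{j-1}+\varepsilon_{j-1}+\varepsilon_j$ throughout epoch $j$. The complement of this event has probability at most $2/t_{j-1}$. Therefore
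\[
\EE\max_{t_j\le t\le t_{j+1}}\|\xx_t-\xopt\|^2\lesssim t_j^{-1/2}.
\]
This proves the mean square bound for $t\ge t_1$. For $t<t_1$ it holds because $t_1\lesssim1$. The regret bound follows by summing $\Phi(\bA\xx_t)-\Phi^*\le\frac H2\|\xx_t-\xopt\|^2$.

The turns $t_j$ grow geometrically, so these bounds are summable over $j$. Hence $\xx_t\to\xopt$ and $\dist(\balpha_t,\Nopt)\to0$ with probability 1. Lemma \ref{lem:accuracy} also gives $\EE\|\hh_j\|\lesssim t_j^{-1/4}$, so $\sum_j\|\hh_j\|<\infty$ with probability 1. Since $\Nopt\subset\BB(\boldsymbol0,B/2)$, the reset in \eqref{eq:I} occurs only finitely often. The base prices therefore converge, and their limit is in the closed set $\Nopt$. \hfill$\square$

\subsection{Proof for Inequality \eqref{eq:skorokhod}}
This inequality is known \cite{Dupuis,Krejci}. For completeness, we give a Lyapunov argument of the kind used in the hysteresis literature.

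Write $\CC=\{\xx:\langle\ee_i,\xx\rangle\le0\text{ for all }i\}$ with finitely many unit vectors $\ee_i$. The case $\CC=\RR^{Nd}$ is immediate. By scaling, it suffices to bound $\|\xx_t-\xx_t'\|$ when all partial sums $\boldsymbol\varphi_s=\sum_{i<s}(\ff_i-\ff_i')$ have norm at most $1$. Let $\qq_t=\boldsymbol\varphi_t-(\xx_t-\xx'_t)$, which starts at $\boldsymbol0$. Then $\qq_{t+1}-\qq_t\in N_\CC(\xx_{t+1})-N_\CC(\xx'_{t+1})$. So this increment is a nonnegative combination of vectors $\ee\in\{\pm\ee_i\}$ with $\langle\ee,\xx_{t+1}-\xx'_{t+1}\rangle\ge0$. Each such $\ee$ satisfies $\langle\ee,\qq_{t+1}\rangle\le1$.

Let $S$ range over the subspaces spanned by subsets of $\{\ee_i\}$, including $\{\boldsymbol0\}$. Let $P_S$ be the orthogonal projection onto $S^\perp$, and let $\beta=\min\{\|P_S\ee_i\|:\ee_i\notin S\}>0$. Define
\[
c_0=0,\qquad c_{l+1}=c_l+(2+\sqrt{c_l})^2/\beta^2,\qquad J(\qq)=\max_S\big(\|P_S\qq\|^2+c_{\dim S}\big).
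\]
Let $S$ attain the maximum at $\qq=\qq_{t+1}$, and let $l=\dim S$. Comparing $S$ with $\{\boldsymbol0\}$ gives $\|\qq-P_S\qq\|\le\sqrt{c_l}$. So each $\ee$ above satisfies $\langle\ee,P_S\qq\rangle\le1+\sqrt{c_l}$. If $\ee\notin S$, comparing $S$ with $S+\RR\ee$ gives
\[
|\langle\ee,P_S\qq\rangle|\ge\beta\sqrt{c_{l+1}-c_l}=2+\sqrt{c_l},
\]
so this inner product is negative. If $\ee\in S$, it is zero. Therefore $\langle\qq_{t+1}-\qq_t,P_S\qq_{t+1}\rangle\le0$. It follows that $\|P_S\qq_{t+1}\|\le\|P_S\qq_t\|$, and hence $J(\qq_{t+1})\le J(\qq_t)$. We conclude that $\|\qq_t\|^2\le J(\boldsymbol0)\le c_{Nd}$, which proves \eqref{eq:skorokhod} with $\kappa=1+\sqrt{c_{Nd}}$. \hfill$\square$

\end{document}
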